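# A SHORT PROOF OF THE RATE OF CONVERGENCE OF RELAXATION METHODS WITH STEP REGULATION

Claude

*Autonomous unpublished manuscript*

UDC 519.853

This note concerns the problem

$$\min_{x\in D} f(x), \tag{1}$$

in which $D\subset\mathbb R^n$ is closed and convex, and $f$ is continuously differentiable, pseudoconvex, and subject to Condition A below. Gabidullina [4] proposed a relaxation method for (1) and proved that its error in function value is $O(1/k)$. We derive this theorem from two bounds on a single quantity, the optimal value of the direction-finding problem.

Throughout, $g(x)$ is the gradient of $f$, $f^*$ is the optimal value in (1), and $X^*$ is the set of solutions. A differentiable function $h$ is *pseudoconvex* if $\langle\nabla h(x),w-x\rangle\ge0$ implies $h(w)\ge h(x)$. When $f$ is extended beyond $D$, the vector $g(x)$, $x\in D$, also serves as the gradient of the extension, as it does in [4].

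**Definition 1** [3]. *Condition A* holds on $D$ with constant $\varkappa>0$ if, for all $x,y\in D$ and $\alpha\in[0,1]$,

$$f(x+\alpha(y-x))\ge(1-\alpha)f(x)+\alpha f(y)-\alpha(1-\alpha)\varkappa\|x-y\|^2 .$$

Subtracting $f(x)$, dividing by $\alpha$, and letting $\alpha\downarrow0$ gives

$$f(x)-f(y)\ge\langle g(x),x-y\rangle-\varkappa\|x-y\|^2\quad\forall x,y\in D. \tag{2}$$

**Definition 2** [2]. For $\varepsilon>0$, the *regularized gap* at $x\in D$ is

$$m(x)=\max_{z\in D}\big(\langle g(x),x-z\rangle-\varepsilon\|x-z\|^2\big).$$

The choice $z=x$ shows that $m(x)\ge0$.

Fix $x_0\in D$, $\lambda\in(0,1)$, $\varepsilon>0$, and $\sigma\in(0,1]$. In [4] a trial step $\lambda^i$ along a direction $s_k$ is accepted by one of the two tests

$$f(x_k)-f(x_k+\lambda^is_k)\ge-\lambda^i(1-\lambda)\langle g(x_k),s_k\rangle, \tag{3}$$

$$f(x_k)-f(x_k+\lambda^is_k)\ge\lambda^i(1-\lambda)\varepsilon\|s_k\|^2. \tag{4}$$

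**Algorithm** (Algorithm 2 of [4], written in terms of $m$). For $k=0,1,\ldots$ do the following.

0. Find $y_k\in D$ such that $s_k=y_k-x_k$ satisfies
$$-\langle g(x_k),s_k\rangle-\varepsilon\|s_k\|^2\ge\sigma_k\,m(x_k),\qquad \sigma\le\sigma_k\le1. \tag{5}$$
Stop if the left-hand side is zero.

1. Let $i_k$ be the least $i\ge1$ that passes the chosen test. Put $\lambda_k=\lambda^{i_k}$ and $x_{k+1}=x_k+\lambda_ks_k$.

The Convergence Theorem of [4] deals with this algorithm and test (3). The other variants considered there are treated at the end of the note.

The proof in [4] constructs an auxiliary normalized direction, partitions the iterations in two different ways, and separates the cases $\varepsilon\le\varkappa$ and $\varepsilon>\varkappa$. It also quotes an inequality for pseudoconvex Lipschitz functions (see [6, 12]) and a lemma on numerical sequences [13]. Three optimality theorems justify the stopping rule. The later analysis of an unconstrained analogue [5] partitions the iterations as well.

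The closest other work is that of Lee and Wright [7], who use the same kind of inexact direction and also argue through the optimal value of the subproblem. Their $O(1/k)$ bound is for convex functions with Lipschitz gradient and distinguishes two phases of the process. Martínez-Rubio [8] obtains this rate for quasar-convex functions, using exact projections and a known Lipschitz constant of the gradient. Neither result contains the theorem of [4].

The devices used below are classical. They are a test point on the segment leading to a solution [4, 7, 10], a shift of the solution along the gradient (the idea behind the inequality of [6, 12]; see also [9, Sec. 3.2]), the backtracking estimate [1], and the passage to reciprocals [13]. The simplification lies in their arrangement. We choose the test point from the size of $m(x)$, so that it cannot leave the segment. This gives one inequality, independent of the algorithm, that serves for both the stopping rule and the rate. The proof needs no partition of the iterations and quotes no outside result.

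**Optimality Theorem.** *Suppose*

1) *$D$ is convex and compact, with diameter at most $\eta$, where $\eta>0$;*

2) *$f$ has a pseudoconvex extension $\tilde f$ to $\mathbb R^n$ with Lipschitz constant $M$;*

3) *$0<\theta\le\|g(x)\|\le\gamma$ on $D$.*

*Then, with $H=\max\{\gamma\eta,\varepsilon\eta^2\}$,*

$$(f(x)-f^*)^2\le4HM^2\theta^{-2}\,m(x)\quad\forall x\in D. \tag{6}$$

**Proof.** Let $x^*\in X^*$ and $g=g(x)$. Take any $t\in(0,1]$ with $m(x)\le Ht^2$. Such $t$ exist, because $m(x)\le\gamma\eta\le H$. Putting $z=x+t(x^*-x)$ in Definition 2 and dividing by $t$, we get

$$\langle g,x-x^*\rangle\le m(x)/t+\varepsilon t\|x-x^*\|^2\le2Ht. \tag{7}$$

This says that the point $w=x^*+2Ht\,g/\|g\|^2$ satisfies $\langle g,w-x\rangle\ge0$. By pseudoconvexity and the Lipschitz condition,

$$f(x)\le\tilde f(w)\le f^*+M\|w-x^*\|\le f^*+2HMt/\theta .$$

Letting $t$ decrease to $\sqrt{m(x)/H}$ gives (6). ■

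Next we bound $m$ from above by the progress made in one step.

**Lemma.** *Suppose*

1) *Condition A holds with a constant $\varkappa>\lambda\varepsilon$;*

2) *the algorithm uses test* (3) *and does not stop at $x_k$.*

*Then $i_k$ is finite, $\lambda_k>\lambda^2\varepsilon/\varkappa$, and*

$$m(x_k)\le C\big(f(x_k)-f(x_{k+1})\big),\qquad C=\frac{\varkappa}{\sigma\varepsilon\lambda^2(1-\lambda)}. \tag{8}$$

**Proof.** Put $a=-\langle g(x_k),s_k\rangle$. By (5), both $a\ge\varepsilon\|s_k\|^2$ and $a\ge\sigma m(x_k)$. For $0<u\le\lambda\varepsilon/\varkappa$ the point $x_k+us_k$ lies in $D$, and (2) gives

$$f(x_k)-f(x_k+us_k)\ge ua-\varkappa u^2a/\varepsilon\ge u(1-\lambda)a .$$

Thus every trial step not exceeding $\lambda\varepsilon/\varkappa$ passes (3). Hence $i_k$ is finite, and $\lambda^{i_k-1}$, being a rejected step or the number $1$, exceeds $\lambda\varepsilon/\varkappa$. This is the bound on $\lambda_k$. Substituting it and $a\ge\sigma m(x_k)$ into (3) gives (8). ■

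If the algorithm stops at $x_k$, then $m(x_k)=0$ by (5), and (6) shows that $x_k$ solves (1). In general we have the following theorem of [4].

**Convergence Theorem.** *Suppose*

1) *the hypotheses of the Optimality Theorem hold;*

2) *$f$ satisfies Condition A on $D$;*

3) *the step is selected by test* (3).

*Then there is a constant $N$ such that every iterate $x_k$, $k\ge1$, satisfies*

$$f(x_k)-f^*\le N/k .$$

**Proof.** Condition A remains true when $\varkappa$ is increased, so we may assume $\varkappa>\lambda\varepsilon$. Put $\delta_j=f(x_j)-f^*$ and $N=4CHM^2\theta^{-2}$. By (6) and (8),

$$\delta_j^2\le N(\delta_j-\delta_{j+1}).$$

We may suppose that $\delta_k>0$. Then $\delta_0\ge\dots\ge\delta_k>0$, and

$$\frac1{\delta_k}\ge\sum_{j<k}\Big(\frac1{\delta_{j+1}}-\frac1{\delta_j}\Big)\ge\sum_{j<k}\frac{\delta_j-\delta_{j+1}}{\delta_j^2}\ge\frac kN .\qquad■$$

This completes the proof of the main result. The remarks below cover the variants mentioned in [4] and add two observations. In them we keep the assumption $\varkappa>\lambda\varepsilon$.

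**Remark 1** (test (4)). Since $a\ge\varepsilon\|s_k\|^2$, a step that passes (3) also passes (4), so the bound on $\lambda_k$ persists. By (2) and (4),

$$a\le\frac{\delta_k-\delta_{k+1}}{\lambda_k}+\varkappa\lambda_k\|s_k\|^2\le\frac\varkappa\varepsilon\Big(\frac1{\lambda^2}+\frac1{1-\lambda}\Big)(\delta_k-\delta_{k+1})\le\sigma C(\delta_k-\delta_{k+1}).$$

Hence (8) and the Convergence Theorem hold with the same constants.

**Remark 2** (adaptation of $\varepsilon$). Algorithm 1 of [4] uses a parameter $\varepsilon_k$ at iteration $k$, with $\varepsilon_0=\varepsilon$ and $\varepsilon_{k+1}=\lambda\varepsilon_k/\lambda_k\ge\varepsilon_k$. If $\varepsilon_k<\varkappa/\lambda$, the Lemma gives $\lambda_k>\lambda^2\varepsilon_k/\varkappa$, that is, $\varepsilon_{k+1}<\varkappa/\lambda$. So $\varepsilon_0\le\varepsilon_k<\varkappa/\lambda$ for all $k$. Applying (6) and (8) with $\varepsilon_k$, we obtain the theorem for either test, with $C$ evaluated at $\varepsilon_0$ and $H$ at $\varkappa/\lambda$.

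**Remark 3** (convex functions). Let $f$ be convex and $X^*$ nonempty and bounded. Then hypothesis 1) of the Convergence Theorem can be dropped.

Indeed, fix $x^*\in X^*$. By (8) the iterates lie in the closed convex set $\{x\in D:f(x)\le f(x_0)\}$. If this set were unbounded, it would contain a ray issuing from $x^*$. A convex function bounded above on a ray does not increase along it, so the ray would lie in $X^*$, which is impossible. Thus $\|x_k-x^*\|\le\eta$ for some $\eta>0$.

Also $m(x_k)\le C\delta_0$ by (8), so (7) holds at the iterates with $H=\max\{C\delta_0,\varepsilon\eta^2\}$. Convexity gives $\delta_k\le\langle g(x_k),x_k-x^*\rangle\le2Ht$, and the proof goes through with $N=4CH$.

**Remark 4** (nonsmooth extensions). Suppose that $D$ has interior points and that $\tilde f$ is pseudoconvex only in the sense of directional derivatives. The proof of (6) is unchanged at interior points, near which $\tilde f=f$. Since $f$ and $m$ are continuous, (6) extends to all of $D$, and the theorem still holds.

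**Remark 5** (a sharper rate). Under the hypotheses of the Convergence Theorem, an infinite sequence of iterates satisfies $f(x_k)-f^*=o(1/k)$. For convex problems this improvement appears in [11].

In the proof of (6) at $x_k$, let $x^*$ be a solution $p_k^*$ nearest to $x_k$, and replace $H$ by the positive number $H_k=\max\{m(x_k),\varepsilon\|x_k-p_k^*\|^2\}$. Since $\delta_k\to0$, inequality (8) and the compactness of $D$ give $H_k\to0$. Therefore

$$\frac1{\delta_{k+1}}-\frac1{\delta_k}\ge\frac{\theta^2}{4CM^2H_k}\to\infty,$$

and so $k\delta_k\to0$.

## Literature Cited

1. L. Armijo, "Minimization of functions having Lipschitz continuous first partial derivatives," *Pacific J. Math.*, **16**, No. 1, 1–3 (1966).
2. M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Math. Program.*, **53**, 99–110 (1992).
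3. Z. R. Gabidullina, "On the convergence of the constrained gradient method of a class of nonconvex functions," *Issled. po Priklad. Mat.*, No. 14, 15–25 (1987).
4. Z. R. Gabidullina, "Relaxation methods with step regulation for solving constrained optimization problems," *J. Math. Sci.*, **73**, No. 5, 538–543 (1995).
5. Z. R. Gabidullina, "A fully adaptive steepest descent method," arXiv:2108.05027 (2021).
6. I. V. Konnov, "Application of the method of conjugate subgradients to minimizing quasiconvex functionals," *Issled. po Priklad. Mat.*, No. 12, 46–58 (1984).
7. C.-p. Lee and S. J. Wright, "Inexact successive quadratic approximation for regularized optimization," *Comput. Optim. Appl.*, **72**, 641–674 (2019); arXiv:1803.01298.
8. D. Martínez-Rubio, "Smooth quasar-convex optimization with constraints," arXiv:2510.01943 (2025).
9. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston (2004).
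10. Yu. Nesterov, "Gradient methods for minimizing composite functions," *Math. Program.*, **140**, 125–161 (2013).
11. W. Peng, H. Zhang, and X. Zhang, "Global complexity analysis of inexact successive quadratic approximation methods for regularized optimization under mild assumptions," arXiv:1808.04291 (2018).
12. F. Plastria, "Lower subdifferentiable functions and their minimization by cutting planes," *J. Optim. Theory Appl.*, **46**, No. 1, 37–53 (1985).
13. F. P. Vasil'ev, *Numerical Methods of Solving Extremal Problems* [in Russian], Nauka, Moscow (1980).
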